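# UNDER THE EXPONENTIAL TIME HYPOTHESIS, NO FIXED SIGMOID NETWORK WITH TWO OR MORE FIRST-LAYER NODES CAN BE TRAINED EFFICIENTLY ON COMPLETE TRUTH TABLES

Claude

*Autonomous unpublished manuscript*

## Abstract

Šíma proved that training a 3-node sigmoid network is NP-hard under a condition on its output weights. His reduction labels a small, carefully chosen set of inputs. We ask how much of the difficulty remains when all $2^n$ binary inputs are labelled. Fix a feedforward sigmoid architecture of any depth in which $h\ge2$ nodes read all the inputs and the other nodes read none. Assuming the Exponential Time Hypothesis, we show that deciding whether it can compute a given truth table, with unrestricted real weights, requires time $2^{\Omega(n^2/\log n)}$. For one hidden layer, time $2^{O(n^2)}$ suffices, so the exponent is optimal up to the logarithm. Without any hypothesis, we construct functions that the architecture cannot compute, although it can learn any $2^{\Omega(n)}$ of their values. The proofs use only two properties of the architecture: it computes intersections of $h$ halfspaces, and its decision regions are definable in an o-minimal structure.

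## 1 Introduction

A simple way to test a learning algorithm is to give it every value of a Boolean function and wait until the network reproduces them. Back-propagation was examined in this way from the beginning. On the parity function of $n$ inputs, Tesauro and Janssens (1988) measured training times of roughly $4^n$. This is only quadratic in the size of the training set, which raises the question whether complete training sets can always be loaded in polynomial time.

The classical intractability results do not answer it. Blum and Rivest (1992) proved NP-completeness for three threshold nodes, and larger threshold networks were treated by Kuhlmann (2000) and by DasGupta and Hammer (2005). Šíma (1996) proved NP-hardness for three sigmoid nodes under his *output separation condition*, which holds, for instance, when the output threshold is zero. Other results for small sigmoid networks restrict the weights or concern the approximation error (Jones, 1997; Hammer, 1998; Šíma, 2002). Hankala et al. (2023) allow general sigmoid networks, but make the architecture a part of the instance. The Boolean reductions among these label polynomially many of the $2^n$ inputs. The remaining labels depend on the solution being sought, so the reduction cannot simply fill them in.

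Hardness for complete truth tables is known for some representations of growing size, such as disjunctive normal forms (see Allender et al., 2008) and, under the Exponential Time Hypothesis (ETH), Boolean formulas (Ilango, 2021). Hegedüs and Megiddo (1996) proved hardness for unions of a fixed number of halfspaces when the function is given by a short formula. We know of no earlier lower bound for complete truth tables and sigmoid networks of fixed size.

Sigmoid networks present a second obstacle. Šíma observed that gadgets are difficult to design for them because we lack a description of the functions they compute. His proof rests on an explicit calculation with two sigmoids. His corollary for wider networks takes the width as a part of the instance, and so says nothing about any fixed width above two.

We overcome both obstacles for every fixed architecture with $h\ge2$ nodes connected to the inputs, whatever its depth. Under the ETH, training on a complete truth table requires time $2^{\Omega(n^2/\log n)}$, which is superpolynomial in the length of the table. The solvable instances are just intersections of $h$ halfspaces. The unsolvable ones defeat every decision region of the architecture, however curved or disconnected.

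The main step is a rigidity argument. Our data occupy all $h$ dimensions that the first layer provides. This forces the weights on some part of the input to be, approximately and up to a linear change of coordinates, the intended ones. The same construction shows that ordinary training is NP-hard for each of these architectures, with no condition on the output node. It also gives an unconditional exponential lower bound for on-line learning.

Several ingredients are borrowed. Counting sign patterns is a standard tool for sigmoid networks (Karpinski and Macintyre, 1997), and Koiran (1996) and Li et al. (2026) used it for size lower bounds. Our count in Lemma 2 is a finite version of the dp-rank argument of model theory (see Simon, 2015). Lemma 3 is a variant of known covering estimates (Yomdin and Comte, 2004). We also use stability of additive maps in the style of Hyers (1941), table lookup in the style of Lupanov, and the usual knapsack device of merging linear equations into one.

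Finally, we return to Šíma's polynomial inequalities. For one hidden layer they give an algorithm with running time $2^{O(n^2)}$, which shows that our bound cannot be improved by much.

## 2 Training Problem for a Fixed Network

An *architecture* $\mathcal A$ is a finite directed acyclic graph with an output node, reachable from every node, and with $h$ designated *entry nodes*. The inputs $x_1,\dots,x_n\in\{0,1\}$ are connected to all entry nodes and to no others. In a layered network the entry nodes form the first hidden layer. Both the 3-node network and the 2-node cascade have $h=2$. The graph stays fixed while $n$ grows.

Each node applies $\sigma(z)=1/(1+e^{-z})$ to a bias plus a weighted sum of its incoming values. The network assigns the label 1 exactly when its output is at least $\frac12$. The *training problem* $\mathrm{TP}(\mathcal A)$ asks whether some real weights reproduce a given set of labelled binary inputs. In the *complete training problem* $\mathrm{CTP}(\mathcal A)$ this set is the truth table of a function $f:\{0,1\}^n\to\{0,1\}$.

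**Lemma 1** *An architecture with $h$ entry nodes computes every intersection of $h$ halfspaces on $\{0,1\}^n$. For one hidden layer of $h\ge2$ nodes, the output threshold can be zero.*

**Proof:** First use threshold nodes. Let each node compute the conjunction of its predecessors and, if it is an entry node, of its own halfspace. Adjust the biases so that no weighted sum vanishes. After all weights are multiplied by a large number, sigmoid nodes give the same labels.

For the second statement, use the output sum $\sigma(W_1)-2\sum_{j\ge2}\sigma(W_j)$, where the $W_j$ are affine functions. For $j\ge2$, make $\sigma(W_j)$ less than $1/(4h)$ on the $j$th halfspace and greater than $\frac12$ off it. Then take $W_1$ so steep that $\sigma(W_1)$ is greater than $\frac12$ on the first halfspace and less than every value of $\sigma(W_2)$ off it. □

Fix an o-minimal expansion of the real field. The reader may take the real field with exponentiation, which is o-minimal by Wilkie (1996). Call a family of subsets of $\mathbb R^d$ *tame* if its members are defined by one first-order formula with varying real parameters. Finite unions of tame families are tame, as are families obtained from them by first-order definitions. We use two known facts.

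**Fact 1** (van den Dries, 1998, Chapter 3) *The members of a tame family of subsets of $\mathbb R$ have a uniformly bounded finite number of boundary points.*

**Fact 2** (Basu, 2010; Aschenbrenner et al., 2016) *For each tame family in $\mathbb R^d$ there is a constant $C$ such that any $m\ge1$ members divide $\mathbb R^d$ into at most $Cm^d$ classes. Here two points are in the same class if they belong to the same members.*

A family $\mathcal K$ in $\mathbb R^h$ *fits* a training set if there are a linear map $\pi:\mathbb R^n\to\mathbb R^h$ and a set $K\in\mathcal K$ such that an example $\vec x$ has label 1 exactly when $\pi(\vec x)\in K$.

A network sees its input only through the $h$ weighted sums at its entry nodes. The values of these sums that it accepts form a subset of $\mathbb R^h$, which depends on a fixed number of remaining weights. These subsets form a tame family $\mathcal K_{\mathcal A}$, and this family fits every training set that $\mathcal A$ can reproduce.

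The *Exponential Time Hypothesis* states that, for some $\varepsilon>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\varepsilon v})$. It implies the same statement for 3-colouring of graphs with $v$ vertices and edges in total (Impagliazzo et al., 2001). Adding a vertex adjacent to all others extends this to 4-colouring.

## 3 Tame Decision Regions Are Rigid

In this section $h\ge2$, and $\mathcal K$ is a tame family in $\mathbb R^h$ that is closed under preimages by affine maps $\mathbb R^h\to\mathbb R^h$. Every tame family is contained in such a family. We write $\|\cdot\|$ for the maximum norm. Sums and differences of sets are taken elementwise.

The first lemma concerns regions that read all $h$ coordinates of a grid. It shows that most of the disturbances they ignore must be small.

**Lemma 2** *There is an integer $N\ge2$, depending only on $\mathcal K$, with the following property. Let $P=\{z_g : g\in\{0,\dots,N-1\}^h\}$ and $U_1,\dots,U_m$ be finite nonempty subsets of $\mathbb R^h$. Suppose that sets $K_{j,t}\in\mathcal K$, for $1\le j\le h$ and $0\le t<N$, satisfy*

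$$z_g+u\in K_{j,t}\iff g_j\ge t\qquad\text{for all } g \text{ and all } u\in U_1+\dots+U_m .$$

*Then for every integer $E\ge1$, all but at most $h^2NE$ indices $i$ satisfy*

$$U_i-U_i\subseteq \tfrac1E\operatorname{conv}(P-P).$$

**Proof:** Let $C$ be the constant of Fact 2 for $\mathcal K$ together with all halfspaces. Choose $N\ge2$ with $N>C(h+1)^h$. For a linear functional $\lambda$, write $\omega_\lambda(U)=\max\lambda(U)-\min\lambda(U)$.

Fix $\lambda$. We claim that fewer than $hNE$ indices satisfy

$$\omega_\lambda(U_i)>\frac{\omega_\lambda(P)}{hE}. \tag{1}$$

Otherwise, start with a minimizer of $\lambda$ in every $U_i$. In the sets satisfying (1), replace minimizers by maximizers, $hE$ sets at a time. This yields $u^0,\dots,u^{N-1}\in U_1+\dots+U_m$ along which $\lambda$ increases by more than $\omega_\lambda(P)$ at each step. Thus $N-1$ halfspaces separate the sets $P+u^\nu$ from one another, while the sets $K_{j,t}$ determine $g$. The $N^{h+1}$ points $z_g+u^\nu$ therefore lie in different classes with respect to at most $(h+1)N$ sets. This contradicts Fact 2.

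The function $\lambda\mapsto\omega_\lambda(P)$ is a seminorm. Choose a basis of its null space. In a complement of that space, choose a basis of vectors of seminorm 1 with the largest absolute determinant. Together they form a basis $\lambda_1,\dots,\lambda_h$. By Cramer's rule, every $\lambda=\sum_j t_j\lambda_j$ satisfies $|t_j|\,\omega_{\lambda_j}(P)\le\omega_\lambda(P)$ for each $j$.

Discard the at most $h^2NE$ indices that satisfy (1) for some $\lambda_j$. For each remaining index and every $\lambda$,

$$\omega_\lambda(U_i)\le\sum_j|t_j|\,\omega_{\lambda_j}(U_i)\le\frac{\omega_\lambda(P)}{E}.$$

Since $\omega_\lambda(P)$ is the support function of $\operatorname{conv}(P-P)$, the inclusion follows. □

The second lemma shows that a region cannot separate a large approximate grid from a nearby translate of it.

**Lemma 3** *There is an integer $Q$, depending only on $\mathcal K$, for which no $K\in\mathcal K$, vector $u$ and points $z_g$ satisfy*

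$$\|u\|\le4,\qquad \|z_g-g\|\le1,\qquad z_g\in K,\qquad z_g+u\notin K$$

*for all $g\in\{0,\dots,Q-1\}^h$.*

**Proof:** Suppose that they exist for $Q=11m$. Clearly $u\ne0$. Complete $u$ to a basis, and use it to parametrize the lines parallel to $u$ by $y\in\mathbb R^{h-1}$. By Fact 1, the intersection of $K$ with such a line has at most $b$ boundary points in that line, where $b$ depends only on $\mathcal K$. Let $\beta_i(y)$ be the $i$th of them, when it exists. The sets

$$\{y:\ \beta_i(y)\text{ exists and lies in } L\},$$

taken over all $i\le b$, all members of $\mathcal K$, all bases and all halfspaces $L$, form a tame family in $\mathbb R^{h-1}$. Let $C'$ be its constant in Fact 2.

Each segment $[z_g,z_g+u]$ contains a point $\beta_i(y_g)$, and this point is within distance 5 of $g$. Among the $m^h$ vectors $g$ whose coordinates are divisible by 11, at least $m^h/b$ have the same $i$. Their points $\beta_i(y_g)$ are pairwise separated by the $hm$ halfspaces $z_j\ge 11t+\frac{11}{2}$, where $0\le t<m$. Hence the corresponding $y_g$ lie in different classes, and $m^h/b\le C'(hm)^{h-1}$. This is false for large $m$. □

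## 4 Training on Complete Data Is Hard

**Theorem 1** *Assume the ETH. For every $h\ge2$ and every tame family $\mathcal K$ in $\mathbb R^h$ there is $\varepsilon>0$ such that no algorithm with running time $O(2^{\varepsilon n^2/\log n})$ distinguishes truth tables of intersections of $h$ halfspaces from truth tables that $\mathcal K$ does not fit. In particular, this lower bound holds for $\mathrm{CTP}(\mathcal A)$ whenever $\mathcal A$ has at least two entry nodes.*

We reduce from the following *conflict problem*. An instance is a nonempty set $\mathcal C$ of quadruples $(i,j,p,q)$, called conflicts, with $1\le i,j\le k$ and $0\le p,q<2^\ell$. An *assignment* consists of numbers $p_1,\dots,p_k,q_1,\dots,q_k$ in $\{0,\dots,2^\ell-1\}$. It is a *solution* if no $(i,j,p_i,q_j)$ is a conflict.

The set $\mathcal C$ will be described by a *generator*. This is a sequence of bits, each of which is free, or a product of two earlier bits, or an integer affine combination of earlier bits that always lies in $\{0,1\}$. Its *size* is the number of bits. A *run* is the sequence of values produced by a choice of the free bits. Some bits are designated as outputs, and their possible values form the generated set. We write $i,j$ as unit vectors and $p,q$ in binary, so a generator of $\mathcal C$ has size at least $2k+2\ell$.

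Generators simulate Boolean circuits of fan-in two with constant overhead. After each product $y=y'y''$ we insert the bit $y'+y''-2y$. The requirement that this be a bit forces $y=y'y''$. Thus, after at most doubling the size, *the runs are exactly the binary solutions of a system of linear equations with integer coefficients*.

**Theorem 2** *Fix $h\ge2$ and a tame family $\mathcal K$ in $\mathbb R^h$. From a generator of size $s$ for $\mathcal C$ one can construct a Boolean function $f$ of $n=O(s)$ variables such that:*

*(a) if $\mathcal C$ has a solution, then $f$ is an intersection of $h$ halfspaces;*

*(b) if $\mathcal K$ fits the truth table of $f$, then $\mathcal C$ has a solution.*

*Each value of $f$ is computable from the generator in polynomial time.*

**Proof:** Enlarge $\mathcal K$ so that it is closed under affine preimages, and take $N$ and $Q$ from Lemmas 2 and 3. Choose constants

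$$E=256hN,\qquad R\ge60h^2NE+2,\qquad F=RQ,\qquad H\ge12F,$$

with $R$ and $H$ powers of two. Put $S=2RH4^\ell$ and $M=2NS$. The *box* is the set of all $c\in\mathbb Z^h$ with $\|c\|\le M$.

We allow the additional index 0. We add the conflicts $(0,j,p,q)$ with $p\ne0$ and $(i,0,p,q)$ with $q\ne0$, for all $0\le i,j\le k$. Assignments are extended by $p_0=q_0=0$, which preserves solutions.

Let $e_1,\dots,e_h$ be the standard basis and let $\delta=e_1-e_2$. The *code* of $(p,q)$ is

$$\kappa(p,q)=H(p+2^\ell q)\,\delta .$$

A vector is *near* a code if their distance is less than $3F$. No vector is near two codes. A vector $c$ in the box is *excluded for $(i,j)$* unless it is near some $\kappa(p,q)$ for which $(i,j,p,q)$ is not a conflict.

*Words.* A word consists of a type, a set $Z$ of symbols, and a vector $c$ in the box. We denote it by $(Z,c)$. The symbols are $a_i,\bar a_i,b_i,\bar b_i$ for $0\le i\le k$. Put $Z_{ij}=\{a_i,b_j\}$ and $\bar Z_{ij}=\{\bar a_i,\bar b_j\}$. The *dictionary* $D$ contains a *blank* word $(\emptyset,0)$ of each of four types, together with the following words.

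- *Numeric:* $(\emptyset,c)$ for all $c$ in the box, and $(Z_{ij}\cup\bar Z_{ij},0)$ for all $i,j$.
- *Coarse:* $(\emptyset,c)$ for all $c\in S\mathbb Z^h$ in the box, and $(\{a_i\},0)$ and $(\{b_i\},0)$ for all $i$.
- *Fine:* $(\emptyset,c)$ for all $c\in\{0,\dots,Q-1\}^h$.
- *Test:* one word for each $(i,j,c)$ with $c$ excluded for $(i,j)$. It is $(\bar Z_{ij},c)$ if one of the numbers $c_1+c_2,c_3,\dots,c_h$ is at most $-2F$. Otherwise it is $(Z_{ij},-c)$.

A word is written with two bits for its type, one bit for each symbol, and the binary expansions of the positive and negative parts of $c$. This takes $O(k+\ell)$ bits. The numeric type is written as 00, so the numeric blank is the all-zero string.

The dictionary has a generator of size $O(s)$. Consider first the tests in which $c$ is near the code of an original conflict for $(i,j)$. They are obtained from an output of the given generator and a bounded perturbation, by a circuit of size $O(k+\ell)$. All other words can be recognized by a circuit of size $O(k+\ell)$, which checks the symbol bits and makes a fixed number of additions, comparisons and roundings to multiples of powers of two. To generate these words, take a free string and replace it by zero if it is rejected. One more free bit selects between the two sources.

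Let $Y$ be the set of runs of this generator, and let $o(y)\in D$ be the output of a run $y$.

*The function.* A *state* is a binary tuple $(y,\mu,w,w')$, where $\mu$ is one bit, such that

$$y\in Y,\qquad o(y)+\mu\mathbf 1=2w+w'. \tag{2}$$

Here $\mathbf 1$ is the all-one vector. We call $w=\mu\, o(y)$ the word of the state. If $\mu=1$, the state is *on* and its word is $o(y)$. If $\mu=0$, it is *off* and its word is the numeric blank, whatever the run.

An input of $f$ consists of $R$ *blocks*, each as long as a state, and $R+2$ *mode bits*. Thus $n=O(s)$. An input is *admissible* if every block holds a state, exactly one mode bit is 1, and the words have the types prescribed by that mode. The modes and their labels are as follows, where $c^r$ is the vector in the word of block $r$.

- In the *numeric mode* all words are numeric. The label is 1 iff $\sum_r c^r\ge0$ in every coordinate.
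- In the *coarse mode* all words are coarse. The label is given by the same rule.
- In the $r$th *test mode* the word of block $r$ has the test type and all other words are fine. The label is 1 iff the word of block $r$ is blank.

All inadmissible inputs have label 0. This defines $f$, and its values are computable in polynomial time. Admissibility is expressed by a system of affine equations $\Phi_1=\Phi_2=\dots=0$ in the input bits.

As an illustration, take $h=2$. We intend the symbols $a_i,b_j$ to have total weight $\kappa(p_i,q_j)=(\tau,-\tau)$, where $\tau$ is unknown to the reduction. The word $(Z_{ij},-t\delta)$ then has weight $(\tau-t,\,t-\tau)$. This lies outside the nonnegative quadrant both for $t<\tau$ and for $t>\tau$. The label 0 therefore excludes the value $t$ without revealing on which side of it $\tau$ lies.

**First we prove (a).** Take any assignment. Give $a_i$ the value $Hp_i\delta$ and $b_j$ the value $H2^\ell q_j\delta$, and give the barred symbols the opposite values. The value of a word is its vector plus the values of its symbols. Let $V(\vec x)$ be the sum of the values of the $R$ words, increased by $\frac S2\mathbf 1$ in the coarse mode. This is a linear function of the input bits. We compare the condition $V\ge0$ with the labels of admissible inputs.

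In the numeric mode $V=\sum_r c^r$, so they agree. In the coarse mode the symbols contribute a vector of norm less than $RH4^\ell=S/2$. Hence $V-\sum_r c^r\in(0,S)^h$, and they agree because $\sum_r c^r\in S\mathbb Z^h$.

In a test mode the fine words contribute a vector in $[0,F)^h$. So $V\ge0$ if the test word is blank. Otherwise, let $v$ be the value of the test for $(i,j,c)$. The condition $V\ge0$ fails, as required, whenever some coordinate of $v$ is at most $-F$. There are two cases.

- If the word is $(\bar Z_{ij},c)$, then $v=c-\kappa(p_i,q_j)$. One of $v_1+v_2,v_3,\dots,v_h$ is at most $-2F$, so such a coordinate exists.
- If the word is $(Z_{ij},-c)$, then $v=\kappa(p_i,q_j)-c$. All of $v_1+v_2,v_3,\dots,v_h$ are less than $2F$. If every coordinate exceeds $-F$, it follows that $\|v\|<3F$.

To handle inadmissible inputs, replace $V$ by $V+\Phi\delta$, where $\Phi=\sum_{\nu\ge1}\Gamma^\nu\Phi_\nu$. Nothing changes on admissible inputs. On any other input, $\Phi$ is a nonconstant polynomial in $\Gamma$. For large $\Gamma$, one of the first two coordinates of $V+\Phi\delta$ is therefore negative on every inadmissible input. We have proved the following statement.

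$(*)$ *For every assignment, some intersection of $h$ halfspaces agrees with $f$ except possibly on admissible inputs whose test word belongs to a triple $(i,j,c)$ with $c$ near $\kappa(p_i,q_j)$.*

If the assignment is a solution, no such $c$ is excluded, so there are no exceptions. This proves (a).

**Conversely, we prove (b).** Suppose that $\pi$ and $K\in\mathcal K$ fit $f$. The vector $\pi(\vec x)$ is a sum of contributions from the blocks and the mode bits. After eliminating $w'$ by (2), the contribution of a state in block $r$ is

$$\alpha_r(y)+\mu\gamma_r+\xi_r(w),$$

where $\alpha_r$ and $\xi_r$ are linear and $\gamma_r\in\mathbb R^h$. We write $\xi_r(Z)$ and $\xi_r(c)$ for the parts of $\xi_r(w)$ due to the symbols and to the digits of $c$. Note that $\xi_r(0)=0$, but $\xi_r(c)$ need not be linear in $c$.

For every word fix one state that is on and has that word. Let $\pi_r(w)$ be its contribution in block $r$, minus the contribution of the state fixed for the blank of the same type.

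*Step 1: selecting four blocks.* As $g$ ranges over $\{0,\dots,N-1\}^h$, let $P_r$ be the set of values of $\pi_r$ on the numeric words $(\emptyset,g)$. Let $P'_r$ be the set of its values on the coarse words $(\emptyset,Sg)$.

For a set $J$ of three blocks, consider all choices of their states, on or off, with numeric words whose vectors sum to zero. Let $U_J$ be the set of the resulting total contributions. Let $U'_r$ be the set of values of $\pi_r$ on coarse words with vector zero. It contains 0.

Fix a block $r$, choose another block as a *reader*, and take any disjoint triples $J$ among the remaining blocks. In the numeric mode, put $(\emptyset,g)$ in block $r$ and $(\emptyset,-te_j)$ in the reader. Let each triple contribute any element of $U_J$, and keep all other blocks in a fixed blank state. The label is 1 exactly when $g_j\ge t$. Thus Lemma 2 applies, with translates of $K$ as the sets $K_{j,t}$. At most $h^2NE$ of the triples violate

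$$U_J-U_J\subseteq\tfrac1E\operatorname{conv}(P_r-P_r). \tag{3}$$

Consider a maximal disjoint family of violating triples that avoid $r$ and the reader. Its union has at most $3h^2NE$ blocks and meets every such triple.

In the coarse mode, put $(\emptyset,Sg)$ in block $r$ and $(\emptyset,-tSe_j)$ in the reader. Lemma 2, with 1 in place of $E$, shows that at most $h^2N$ of the remaining blocks $r'$ violate

$$U'_{r'}\subseteq\operatorname{conv}(P'_r-P'_r). \tag{4}$$

Hence there is a set $X(r)$ of at most $5h^2NE$ blocks, including the reader, such that (3) and (4) hold for all triples and blocks outside $X(r)\cup\{r\}$.

Choose four distinct blocks at random. The probability that one of them lies in the set $X$ of another is at most $60h^2NE/(R-1)<1$. Fix a choice for which this does not happen, and number these blocks $1,2,3,4$. From now on $r\le4$.

*Step 2: the four blocks are almost linear.* Let $B$ be the convex hull of the four sets $P_r-P_r$. Let $|\cdot|$ be the norm on the span of $B$ whose unit ball is $B/E$. A bound on $|v|$ includes the assertion that $v$ lies in this span. By (3), each $U_J$ with $J\subset\{1,2,3,4\}$ has diameter at most 1.

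Comparing two off states of one block gives $|\alpha_r(y)-\alpha_r(y')|\le1$ for all runs $y,y'$. Therefore every word $w=(Z,c)$, of any type, satisfies

$$|\pi_r(w)-\xi_r(Z)-\xi_r(c)|\le1. \tag{5}$$

This is the purpose of the off states: the network cannot gain much from the internal bits of the generator.

Next compare numeric words whose vectors sum to zero with blanks, and apply (5). We obtain

$$|\xi_1(Z_{ij})+\xi_1(\bar Z_{ij})|\le2, \tag{6}$$

$$|\xi_r(c)+\xi_{r'}(c')+\xi_{r''}(c'')|\le4, \tag{7}$$

where $r,r',r''$ are distinct and $c,c',c''$ are vectors in the box with sum zero.

By (7), both $\xi_r(c)$ and $\xi_{r'}(c)$ are within 4 of $-\xi_{r''}(-c)$. Thus $|\xi_r(c)-\xi_{r'}(c)|\le8$. Similarly, both $\xi_1(c)+\xi_2(c')$ and $\xi_1(c+c')$ are within 4 of $-\xi_3(-c-c')$. Consequently

$$|\xi_1(c)+\xi_1(c')-\xi_1(c+c')|\le16 \tag{8}$$

whenever $c$, $c'$ and $c+c'$ lie in the box. By (5) and the definition of $P_1$, each $\xi_1(e_j)$ lies in the span of $B$. By (8), so does every $\xi_1(c)$.

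Let $A$ be the linear map with $A(Me_j)=\xi_1(Me_j)$ for all $j$, and put $\Delta(c)=\xi_1(c)-Ac$. Then $\Delta$ also satisfies (8), and it vanishes at 0 and at each $Me_j$.

Fix $j$, and let $\eta$ be the maximum of $|\Delta(te_j)|$ over $0\le t\le M$, attained at $t$. If $2t\le M$, then (8) gives $2\eta\le\eta+16$. Otherwise, apply (8) to the decompositions $t=(2t-M)+(M-t)$ and $M=t+(M-t)$. This gives $2\eta\le\eta+32$. So $\eta\le32$ in both cases, and (8) yields $|\Delta(te_j)|\le48$ for $-M\le t<0$. Adding the coordinates one at a time, we get $|\Delta(c)|\le64h-16$ throughout the box. Together with (5) and the bound $|\xi_r(c)-\xi_1(c)|\le8$, this proves

$$|\pi_r(w)-\xi_r(Z)-Ac|\le64h\qquad\text{for every word } w=(Z,c). \tag{9}$$

Put $I=A([-1,1]^h)$. By (9) and the definition of $B$,

$$B\subseteq NI+\frac{128h}{E}B\subseteq NI+\frac12B.$$

Comparing support functions gives $B\subseteq2NI$. Since $E=256hN$, we conclude that

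$$|v|\le128h\quad\Longrightarrow\quad v\in I. \tag{10}$$

*Step 3: the symbols behave like integer vectors.* By (9) and (10),

$$\operatorname{conv}(P'_2-P'_2)\subseteq((N-1)S+1)\,I.$$

By (4), (5) and (10), the vectors $\xi_1(\{a_i\})$ and $\xi_1(\{b_j\})$ therefore lie in $((N-1)S+2)I\subseteq NS\cdot I$. Rounding their preimages gives integer vectors $\hat a_i,\hat b_j$ of maximum norm at most $NS$ with

$$\xi_1(\{a_i\})\in A\hat a_i+I,\qquad \xi_1(\{b_j\})\in A\hat b_j+I.$$

The vector $c_{ij}=\hat a_i+\hat b_j$ lies in the box. Using (6) and (10), we get

$$\xi_1(Z_{ij})\in Ac_{ij}+2I,\qquad \xi_1(\bar Z_{ij})\in-Ac_{ij}+3I. \tag{11}$$

We claim that $c_{ij}$ is not excluded for $(i,j)$. Suppose that it is, and let $w$ be its test word. For either form of $w$, (9)–(11) give $\pi_1(w)\in4I$. Thus $\pi_1(w)=Au$ with $\|u\|\le4$. By (9) and (10), the value of $\pi_2$ on the fine word $(\emptyset,g)$ is $Az_g$ for some $z_g$ with $\|z_g-g\|\le1$.

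Consider the mode in which block 1 holds the test word. Let $v_0$ be the image under $\pi$ of the input in which all blocks hold their fixed blank states, and put

$$K'=\{z:\ v_0+Az\in K\}\in\mathcal K.$$

Placing $(\emptyset,g)$ in block 2 gives the label 1, so $z_g\in K'$. Placing $w$ in block 1 as well gives the label 0, so $z_g+u\notin K'$. This holds for all $g\in\{0,\dots,Q-1\}^h$, contrary to Lemma 3. The claim follows.

*Step 4: reading off a solution.* Each $c_{ij}$ is now near a code $\kappa_{ij}=\kappa(p_{ij},q_{ij})$ such that $(i,j,p_{ij},q_{ij})$ is not a conflict. In particular $p_{0j}=q_{i0}=0$ for all $i,j$.

We have $c_{ij}+c_{00}=c_{i0}+c_{0j}$. Hence $\kappa_{ij}+\kappa_{00}-\kappa_{i0}-\kappa_{0j}$ has maximum norm less than $12F\le H$. It is an integer multiple of $H\delta$, so it is zero. This means that

$$p_{ij}+2^\ell q_{ij}=p_{i0}+2^\ell q_{0j}.$$

Thus $p_{ij}=p_{i0}$ and $q_{ij}=q_{0j}$, and the numbers $p_i=p_{i0}$, $q_j=q_{0j}$ form a solution. □

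**Proof of Theorem 1:** Take a graph with $m$ vertices and edges in total. Choose a power of two $k$ with $\sqrt m\le k<2\sqrt m$, and name the vertices by distinct pairs $(i,t)\in\{1,\dots,k\}^2$. Put $\ell=2k$, and read an $\ell$-bit number $p$ as a list $p[1],\dots,p[k]$ of two-bit colours.

For each vertex $(i,t)$, declare $(i,i,p,q)$ a conflict whenever $p[t]\ne q[t]$. For each edge, with ends $(i,t)$ and $(j,t')$, declare $(i,j,p,q)$ a conflict whenever $p[t]=q[t']$. A solution exists exactly when the graph is 4-colourable.

Each of these $m$ rules is described by a record of $\rho=\Theta(\log m)$ bits. Arrange the records in a table with $O(\sqrt{m\rho})$ rows and $O(\sqrt{m/\rho})$ records per row, repeating records to fill it.

The generator first chooses a row, represented by a unit vector. It does so by marking the first 1 in a string of free bits followed by a constant 1. Every bit of the chosen row is a sum of entries of this unit vector, and so costs only one bit of the generator. A circuit of size $O(\sqrt{m\rho})$ then selects a record from the row, decodes its indices, and applies its rule to freely chosen $p,q$. It outputs $(i,j,p,q)$ if the rule declares a conflict, and a fixed conflict otherwise. The total size is $O(\sqrt{m\log m})$.

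Theorem 2 gives a function with $\sqrt m\le n=O(\sqrt{m\log m})$ variables. Its truth table can be written in time $2^{o(m)}$, and $n^2/\log n=O(m)$. For small $\varepsilon$, an algorithm as in the statement would therefore contradict the ETH. The assertion about $\mathrm{CTP}(\mathcal A)$ follows by taking $\mathcal K=\mathcal K_{\mathcal A}$ and using Lemma 1. □

The bound also applies to any learning algorithm that, on intersections of $h$ halfspaces, finds rational weights bringing all outputs within $\frac14$ of their labels. Such an algorithm can be run with a time limit, and its answer can be checked by approximate evaluation of the network.

**Corollary 1** *For every architecture $\mathcal A$ with at least two entry nodes, $\mathrm{TP}(\mathcal A)$ is NP-hard. Under the ETH, there is $\varepsilon>0$ such that it cannot be solved in time $O(2^{\varepsilon n^2})$.*

**Proof:** In the proof of Theorem 2 take $Y=D$ and $o(y)=y$, and keep only the admissible inputs as examples. Both directions remain valid. The equations for $Y$ served only to reject inadmissible inputs, and part (b) used only admissible ones. Now $n=O(k+\ell)$, and there are $(k2^\ell)^{O(1)}$ examples.

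For NP-hardness, use the colouring conflicts with one colour in each number, so that $\ell=2$ and $k$ is the number of vertices. For the second assertion, use $k,\ell=O(\sqrt m)$ as above. □

For the 3-node network, this dispenses with the output separation condition. By Lemma 1, both Theorem 1 and Corollary 1 also hold for one hidden layer with zero output threshold, at each fixed width $h\ge2$.

The next result needs no complexity assumption. It shows that the functions computed by a network cannot be characterized by small forbidden sets of examples.

**Theorem 3** *Let $\mathcal A$ have $h\ge2$ entry nodes. There is $\varepsilon>0$ such that, for all large $n$, some function $f:\{0,1\}^n\to\{0,1\}$ is not computed by $\mathcal A$, although every set of at most $2^{\varepsilon n}$ examples of $f$ is consistent with an intersection of $h$ halfspaces, and hence with $\mathcal A$.*

**Proof:** Take $k=1$, and let every $(1,1,p,q)$ be a conflict. This instance has a generator of size $O(\ell)$ and no solution. Theorem 2 gives a function $f$ of $O(\ell)$ variables that $\mathcal A$ does not compute.

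By $(*)$, each of the $4^\ell$ assignments gives an intersection of $h$ halfspaces that can differ from $f$ only on tests for $(1,1,c)$ with $c$ near $\kappa(p_1,q_1)$. These $4^\ell$ exceptional sets are pairwise disjoint, so any set of fewer than $4^\ell$ examples misses one of them. Adding irrelevant variables gives the statement for all large $n$. □

The usual adversary argument (Hellerstein et al., 1996) turns this into a bound for on-line learning. Consider a deterministic learner that may ask for labels of its choice, and may propose weights for $\mathcal A$ and receive a misclassified example. Answer all its requests according to $f$, which is possible because every proposal differs from $f$. After at most $2^{\varepsilon n}$ requests, the answers are still consistent with an intersection of $h$ halfspaces, and no proposal has been correct for it. Thus on-line back-propagation can be forced to make exponentially many mistakes on a function that its network is able to compute. Maass and Turán (1994) proved a related bound for two halfplanes on a planar grid, without requests for labels.

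## 5 Solving Inequalities Is Almost Optimal

For one hidden layer, the substitution of Šíma (1996) turns training into a system of polynomial inequalities. The resulting upper bound is routine, and we include it for comparison with the lower bounds.

**Theorem 4** *Let $\mathcal A$ have one hidden layer of fixed width $h$. Then $\mathrm{TP}(\mathcal A)$ and $\mathrm{CTP}(\mathcal A)$ can be solved in time $2^{O(n^2)}$.*

**Proof:** Let $w_{j0},\dots,w_{jn}$ be the bias and weights of the $j$th hidden node, and let $u_0,\dots,u_h$ be those of the output node. Introduce positive unknowns $\zeta_{ji}=e^{w_{ji}}$, and put $X_j=\zeta_{j0}\prod_{i:\,x_i=1}\zeta_{ji}$. The input $\vec x$ receives the label 1 exactly when

$$u_0\prod_{j}(1+X_j)+\sum_j u_jX_j\prod_{j'\ne j}(1+X_{j'})\ge0 .$$

Training is therefore equivalent to a system of at most $2^n+O(n)$ inequalities of degree $O(n)$ in $O(n)$ unknowns, with bounded integer coefficients. Feasibility of $m$ such inequalities of degree $d$ in $v$ unknowns is decidable in time $(md)^{O(v)}$ (Renegar, 1992). □

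Assume the ETH and let $h\ge2$. For arbitrary binary training sets, Corollary 1 shows that the exponent $n^2$ is optimal. For complete training sets of size $t=2^n$, the required time lies between

$$t^{\,\Omega(\log t/\log\log t)}\qquad\text{and}\qquad t^{\,O(\log t)} .$$

The complete problem for one hidden layer is then not solvable in polynomial time. Nor is it NP-hard, since a quasi-polynomial algorithm for an NP-hard problem would refute the ETH. The restriction $h\ge2$ is necessary here, because with one hidden node the network computes exactly the halfspaces and linear programming suffices.

## 6 Conclusions

Under the ETH, supplying the entire truth table does not make training efficient for any fixed sigmoid architecture with at least two entry nodes. For one hidden layer, solving Šíma's inequalities by a general method is optimal up to a logarithmic factor in the exponent. The lower bounds used the sigmoid only through Lemma 1 and tameness. They therefore hold for other activation functions definable in an o-minimal structure, provided that the architecture computes intersections of $h$ halfspaces.

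Two questions remain open. The first is whether the factor $\log n$ can be removed for complete truth tables. The second concerns constructive learning, which Šíma suggested as a way around intractability. Our bounds persist when any fixed number of nodes and layers is added behind the entry nodes. They do not cover a learner that adds entry nodes, because Lemma 2 needs the data to occupy every dimension of the first layer.
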